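\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dP}{\mathsf{P}}
\newcommand{\dQ}{\mathsf{Q}}
\newcommand{\aL}{\mathcal{L}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dL}{\widehat{d}_{L_1}}
\newcommand{\dF}{\widehat{d}_{\mathrm{F}}}

\title{A short proof of the quadtree approximation bounds for 1-Wasserstein distance between persistence diagrams}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the quadtree bounds for $W_1$ distance}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Approximation algorithms analysis}
\keywords{persistence diagrams, Wasserstein distance, quadtrees, $L_1$ embedding}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams are often compared by the 1-Wasserstein distance, which is the cost of a cheapest matching in which points may also be sent to the diagonal. Chen and Wang (2021) used a randomly shifted quadtree to define two estimates of this distance, an $L_1$ embedding and a flowtree estimate. For $s$ points of spread $\Delta$, they showed that both take $O(s\log\Delta)$ time and are $O(\log\Delta)$-approximations in expectation. Their proof counts the pairs of a greedy matching level by level, and passes to optimal transport in order to apply a theorem of Indyk and Thaper. We give a direct proof of both results, with explicit constants, that relies on no earlier theorem. It consists of two short lemmas on how the $L_1$ estimate changes when a single pair of points is deleted.
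\end{abstract}

\section{Introduction}

Persistent homology summarizes a shape, an image or a graph by a multiset of points in the plane, its persistence diagram \cite{EH}. Searching or clustering a collection of such objects then requires many distance computations between diagrams. A standard choice is the 1-Wasserstein distance $\dW$. It differs from the cost of an ordinary bipartite matching in that the diagonal of the plane can absorb any number of points.

The distance $\dW$ can be found exactly by solving an assignment problem, or to high accuracy by the methods of \cite{KMN,DZ}. Chen and Wang \cite{CW} traded accuracy for near-linear running time. Their first estimate, $\dL$, compares the point counts of the two diagrams in those cells of a randomly shifted quadtree that avoid the diagonal. Their second, $\dF$, is the cost of a matching built greedily in the same tree. Their main results \cite[Theorems 7 and 10]{CW} say that both are $O(\log\Delta)$-approximations of $\dW$ in expectation, where $\Delta$ is the spread of the input. This paper simplifies the proof of these results.

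\subparagraph*{Related work on multiscale embeddings.}
The two estimates adapt constructions for optimal transport due to Charikar \cite{Charikar}, Indyk and Thaper \cite{IT}, and Backurs et al.\ \cite{Flowtree}. We know of three ways to analyze constructions of this kind.

The closest to ours is the proof in \cite{CW}. For the lower bound on $\dL$, it determines how many points the greedy matching leaves unmatched at each level, takes differences between consecutive levels, and sums the resulting costs. For the upper bound, it enlarges each diagram by the diagonal projections of the other. It compares the count vectors of the enlarged sets with the original ones, compares their optimal transport cost with $\dW$, and then invokes the theorem of \cite{IT}.

A second way is to embed the points in a random tree metric and use the closed formula for optimal transport on a tree \cite{Charikar,EM}. The formula needs its own proof, by duality or by constructing an optimal coupling. Mathey-Prevot and Valette \cite{MV} give a complete account for probability measures. A third way is to expand an optimal dual potential in a multiscale family of functions. Bagchi et al.\ \cite{TEMPLE} recently did this for persistence measures, with hat functions in place of cell counts, so their bounds concern a different embedding.

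\subparagraph*{New work.}
We treat $\dL$ as a potential, and delete points from the two diagrams one pair at a time until it reaches zero.
\begin{itemize}
\item Deleting a pair that is innermost in the quadtree lowers $\dL$ by at least a constant times the length of the pair (Lemma~\ref{lem:lower}). This replaces the level-by-level count, and it also bounds the flowtree estimate.
\item Deleting any fixed pair changes $\dL$ by at most $O(\log\Delta)$ times its length, in expectation (Lemma~\ref{lem:upper}). This holds equally for pairs with an end on the diagonal. So the enlarged diagrams, both comparisons, and the appeal to \cite{IT} can all be dropped.
\end{itemize}
No tree metric, flow or duality enters the proof. The algorithms, including the greedy matching, are those of \cite{CW}, and it is classical that bottom-up greedy matching is optimal on a tree (see \cite{KK,Flowtree}). The calculation in Lemma~\ref{lem:upper} is the usual one for a random grid \cite{IT}. Bounding a linear representation of diagrams one matched pair at a time is also standard \cite{DL,TEMPLE}. Our contribution is the deletion argument, which shows that nothing further is needed.

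\section{Preliminaries}

We fix notation for the distance and for the quadtree. Logarithms are to base 2, and arithmetic on real numbers takes unit time. We write $\|\cdot\|$ for the Euclidean norm. Any other $L_p$ ground norm would change only the constants.

\subsection{Persistence diagrams and 1-Wasserstein distance}

Let $\aL=\{(t,t)\mid t\in\R\}$ be the diagonal, and let $\pi(x)$ be the point of $\aL$ nearest to $x$. For us a \emph{persistence diagram} is a finite multiset of points of $\R^2\setminus\aL$. We write $\dP(v)$ for the number of points of a diagram $\dP$ in a set $v$, counted with multiplicity.

\begin{definition}[1-Wasserstein distance]
A \emph{pair} for diagrams $\dP,\dQ$ is an ordered pair $(a,b)$ with $a\in\dP\cup\aL$ and $b\in\dQ\cup\aL$, not both on $\aL$. An \emph{augmented matching} is a collection of pairs that uses each copy of a point of $\dP$ or $\dQ$ exactly once. Its \emph{cost} is the sum of the lengths $\|a-b\|$ of its pairs, and $\dW(\dP,\dQ)$ is the least cost of an augmented matching.
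\end{definition}

The cheapest diagonal partner for $x$ is $\pi(x)$. Hence the minimum exists and agrees with \cite[Definition 2]{CW}. To \emph{delete} a pair $(a,b)$ is to remove one copy of $a$ from $\dP$ and one copy of $b$ from $\dQ$, doing nothing for an end that lies on $\aL$.

\subsection{Randomly shifted quadtrees}
\label{sec:quadtree}

Let $X$ be the set of points that occur in $\dP$ or $\dQ$, and let $s=|\dP|+|\dQ|$. We use the standing assumptions of \cite[Sections 2.3 and 3.1.1]{CW}: $X\subseteq[0,\Delta]^2$, where $\Delta\ge2$ is a power of two, and each point of $X$ is at distance at least $1$ from the other points of $X$ and from $\aL$. In particular, every pair has length $0$ or at least $1$. Appendix~\ref{app} treats diagrams in arbitrary position relative to $\aL$.

Choose $\sigma$ uniformly from $(0,\Delta]^2$. The \emph{root} is the square $\sigma+[-\Delta,\Delta)^2$, which contains $[0,\Delta]^2$. Cut it into four half-open squares, its \emph{children}, and continue until the side length is $1/2$. All these squares are called \emph{cells}, and the smallest are \emph{leaves}. A cell $v$ of side length $w(v)=2^i$ is at \emph{level} $i$ and has diameter $\sqrt2\,w(v)$. The cells below the root occupy the $\log\Delta+2$ levels $-1,0,\dots,\log\Delta$. Any two cells are nested or disjoint.

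A cell is \emph{terminal} if it meets $\aL$. The root is terminal, since it contains the origin. A cell \emph{contains} a pair if it contains both ends, and \emph{separates} the pair if it contains exactly one end. The cells stay fixed when pairs are deleted.

\section{Approximating the 1-Wasserstein distance}

We begin with the $L_1$ embedding. The flowtree bound will follow from the same argument.

\subsection{Approximation via $L_1$ embedding}

\subsubsection{Description of the embedding}

Chen and Wang map $\dP$ to the vector that has the coordinate $w(v)\dP(v)$ for each non-terminal cell $v$ below the root. The $L_1$ distance between the vectors of $\dP$ and $\dQ$ is
\begin{equation}\label{eq:dL}
\dL(\dP,\dQ)=\sum_{v} w(v)\,|\dP(v)-\dQ(v)|,
\end{equation}
where $v$ ranges over these cells. We call the summand the \emph{term} of $v$.

\begin{theorem}[{\cite[Theorem 7]{CW}}]\label{thm:L1}
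The estimate $\dL(\dP,\dQ)$ can be computed in $O(s\log\Delta)$ time. It satisfies $\dW(\dP,\dQ)\le2\sqrt2\,\dL(\dP,\dQ)$ for every shift $\sigma$, and
\[
E\big[\dL(\dP,\dQ)\big]\le2\sqrt2\,(\log\Delta+2)\,\dW(\dP,\dQ).
\]
\end{theorem}

\subsubsection{Approximation guarantees}

A non-terminal cell $v$ contains no point of $\aL$. So deleting a pair $(a,b)$ subtracts $\mathbf 1_v(a)-\mathbf 1_v(b)$ from $\dP(v)-\dQ(v)$, whether or not one end is on $\aL$. This gives the following.

\begin{observation}\label{obs}
Deleting a pair changes the term of a cell $v$ only if $v$ separates the pair, and then by at most $w(v)$.
\end{observation}

Call a pair \emph{innermost} if it is contained in a cell $u$ such that no proper subcell of $u$ contains any pair.

\begin{lemma}\label{lem:lower}
Deleting an innermost pair $(a,b)$ lowers $\dL$ by at least $\|a-b\|/(2\sqrt2)$.
\end{lemma}

\begin{proof}
Let $u$ be as in the definition, and let $v$ be a cell that separates the pair, say with $a\in v$. Since $v$ meets $u$ and does not contain $u$, it is a proper subcell of $u$, so it contains no pair. If $a\in\aL$, then $v$ is terminal and has no term. If $a\in\dP$, then $v$ contains no point of $\dQ$ or of $\aL$. Its term is therefore $w(v)\dP(v)$, and this drops by $w(v)$.

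Thus no term grows, which settles the case $a=b$. If $a\ne b$, then $\|a-b\|\ge1$, so $u$ is not a leaf. A child of $u$ containing an off-diagonal end separates the pair, and its term drops by $w(u)/2\ge\|a-b\|/(2\sqrt2)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Deleting a pair $(a,b)$ that does not depend on $\sigma$ changes $\dL$ by at most $2\sqrt2\,(\log\Delta+2)\,\|a-b\|$ in expectation.
\end{lemma}

\begin{proof}
Fix a level $i\le\log\Delta$. Its cells are squares of the grid with vertices $\sigma+2^i\mathbb Z^2$, and $\sigma$ is uniform modulo $2^i$. At most two of these cells separate the pair. None does unless a vertical or horizontal grid line passes between $a$ and $b$, which has probability at most
\[
\frac{|a_1-b_1|+|a_2-b_2|}{2^i}\le\frac{\sqrt2\,\|a-b\|}{2^i}.
\]
The expected total side length of the separating cells at level $i$ is therefore at most $2\sqrt2\,\|a-b\|$. Sum over the levels and apply Observation~\ref{obs}.
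\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L1}]
Deleting the pairs of an augmented matching one by one empties both diagrams, and so takes $\dL$ from $\dL(\dP,\dQ)$ to $0$. Doing this for a fixed optimal matching gives the bound on the expectation, by Lemma~\ref{lem:upper}.

Now fix $\sigma$. While any point remains, the root contains a pair, because it is terminal. A smallest cell containing a pair then supplies an innermost pair. So we can empty both diagrams by deleting innermost pairs. By Lemma~\ref{lem:lower}, every augmented matching $\Gamma$ obtained in this way satisfies
\begin{equation}\label{eq:greedy}
\dW(\dP,\dQ)\le\operatorname{cost}(\Gamma)\le2\sqrt2\,\dL(\dP,\dQ).
\end{equation}

To evaluate \eqref{eq:dL}, pass the points from the root down to the leaves, creating only the nonempty cells. This takes $O(s)$ time per level, since a cell $[x,x+w)\times[y,y+w)$ is terminal exactly when $|x-y|<w$.
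\end{proof}

\subsection{Approximation via flowtree}

The flowtree algorithm of \cite{CW} visits the nonempty cells from the leaves up to the root. In a non-terminal cell, it matches remaining points of $\dP$ to remaining points of $\dQ$, arbitrarily, until one kind runs out. In a terminal cell, it matches each remaining point $x$ to $\pi(x)$. Let $\dF(\dP,\dQ)$ be the cost of the resulting augmented matching.

\begin{theorem}[{\cite[Theorem 10]{CW}}]\label{thm:flow}
The estimate $\dF(\dP,\dQ)$ can be computed in $O(s\log\Delta)$ time. It satisfies $\dW(\dP,\dQ)\le\dF(\dP,\dQ)$ for every shift $\sigma$, and
\[
E\big[\dF(\dP,\dQ)\big]\le8\,(\log\Delta+2)\,\dW(\dP,\dQ).
\]
\end{theorem}

\begin{proof}
Each point is handled at most once per level, which gives the running time, and $\dW\le\dF$ holds by definition. Regard points as deleted when they are matched. When $x$ is sent to the diagonal in a terminal cell $u$, replace its partner $\pi(x)$ by a point of $u\cap\aL$; this does not lower the cost. Now every pair lies in the cell being visited. The proper subcells of that cell are empty or have been visited already, so they no longer contain any pair. Hence every pair is innermost when it is deleted, and \eqref{eq:greedy} gives $\dF\le2\sqrt2\,\dL$. Take expectations and apply Theorem~\ref{thm:L1}.
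\end{proof}

\noindent\textbf{Remark.}
The projections of two well-separated points onto $\aL$ can be arbitrarily close to each other. The enlarged diagrams used in \cite{CW} may therefore have spread far larger than $\Delta$, and applying the bound of \cite{IT} to them requires checking that it does not depend on their minimum distance. This issue does not arise in the proof above.

\section{Concluding remarks}

Both guarantees come from emptying the diagrams in two ways: along an optimal matching, and from the innermost cells outwards. The two lemmas never use the fact that $\aL$ is a line. The same approximation bounds therefore hold for matchings in which any closed set may absorb points, provided that this set meets $[0,\Delta]^2$ and stays at distance at least $1$ from $X$.

\appendix
\section{Additional proofs: arbitrary position of the diagonal}
\label{app}

This appendix is not needed for Theorems~\ref{thm:L1} and~\ref{thm:flow}. The assumptions of Section~\ref{sec:quadtree} exclude points that are very near $\aL$ or very far from it. Chen and Wang mention, without details, that the first restriction can be lifted by treating the leaves with care. We lift both, so that $\Delta$ depends on the spread of $X$ alone.

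Assume only that distinct points of $X$ are at distance at least $1$, and that $X\subseteq t+[0,\Delta]^2$ for some $t\in\R^2$. Translate the quadtree by $t$. The root may now be non-terminal, but it still has no term in \eqref{eq:dL}. The embedding has to be extended: for a single point and an empty diagram, $\dL<2\Delta$ however far the point is from $\aL$.

Put $h(x)=\|x-\pi(x)\|$, $g(x)=\min\{1,h(x)\}$ and $h(\dP)=\sum_{p\in\dP}h(p)$. Define
\[
N=\sum_{x\in X}g(x)\,\big|\dP(\{x\})-\dQ(\{x\})\big|,\qquad
T=|h(\dP)-h(\dQ)|,\qquad
D=\dL+N+T.
\]
Then $D$ is again an $L_1$ distance between vectors assigned to $\dP$ and $\dQ$. Extend the flowtree algorithm by two steps. At the start, match coincident points of $\dP$ and $\dQ$ to each other. At the end, match each point $x$ left over at the root to $\pi(x)$. Let $F$ be the total cost. Two points coincide exactly when they share a leaf, so $D$ and $F$ can both be computed in $O(s\log\Delta)$ time.

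\begin{proposition}
For every shift, $\dW\le F\le4\sqrt2\,D$. Moreover, $E[D]\le\big(2\sqrt2\,(\log\Delta+2)+3\big)\,\dW$.
\end{proposition}

\begin{proof}
Deleting a pair $(a,b)$ changes $T$ by at most $|h(a)-h(b)|\le\|a-b\|$. It leaves $N$ unchanged if $a=b$, and otherwise changes it by at most $g(a)+g(b)$. This is at most $2\|a-b\|$: either both ends are in $X$ and $\|a-b\|\ge1$, or one end is on $\aL$ and $g(a)+g(b)\le\|a-b\|$. The proof of Lemma~\ref{lem:upper} does not use the position of $\aL$. Deleting the pairs of an optimal matching thus gives the bound on $E[D]$.

Clearly $\dW\le F$. Matching coincident points costs nothing and changes none of $\dL$, $N$ and $T$. Afterwards no location carries points of both diagrams, so deleting a point $x$ lowers $N$ by $g(x)$. Consider a match made in a cell $u$. As in the proof of Theorem~\ref{thm:flow}, it amounts to deleting an innermost pair. By the proof of Lemma~\ref{lem:lower}, $\dL$ does not grow, and if $u$ is not a leaf, the match costs at most $2\sqrt2$ times the drop in $\dL$. If $u$ is a leaf, then its diameter is less than $1$. The match then sends a point $x$ with $h(x)<1$ to the diagonal, and its cost $h(x)=g(x)$ equals the drop in $N$. Hence the cost $F_0$ incurred before the final step is at most $2\sqrt2\,(\dL+N)$.

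The points left for the final step all belong to one diagram, so the cost of that step equals the value of $T$ at that moment. Each earlier match changed $T$ by at most its own cost. In terms of the initial values, we conclude that $F\le F_0+(T+F_0)\le4\sqrt2\,D$.
\end{proof}

\end{document}
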